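\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\renewcommand{\vec}{\bm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\est}{\mathsf{est}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simultaneous Krylov-aware trace estimation at optimal cost}
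\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one run of the Krylov-aware estimator of Chen and Hallman
approximates $\tr(p(\vec A))$ to within $\epsilon\|p(\vec A)\|_*$ for every
polynomial $p$ of degree at most $r$ at once, with probability $1-\delta$, using
$O(r\sqrt L/\epsilon+rL)$ products with the symmetric $d\times d$ matrix
$\vec A$. Here $L=\log(4(r+1)/\delta)$. The cost does not depend on the
dimension or the eigenvalues, and the guarantee extends to all bounded functions
through one-sided polynomial approximation. Earlier analyses of the estimator
treat a single function fixed in advance. We also prove a matching lower bound
for all adaptive randomized algorithms: for $\epsilon\le c/\sqrt L$, the problem
takes $\Theta(\min\{d,r\sqrt L/\epsilon\})$ products. The upper bound rests on a
description of a random block Krylov subspace in terms of Lewis weights.
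\end{abstract}

\section{Introduction}

Let $\vec A\in\RR^{d\times d}$ be a symmetric matrix with eigenvalues
$\lambda_1,\dots,\lambda_d$, available only through matrix-vector products
(matvecs). We study how to estimate $\tr(f(\vec A))=\sum_i f(\lambda_i)$ for a
large class of functions $f$ from a single computation.

For one matrix $\vec B$, the Hutch++ algorithm \cite{MMMW} combines deflation
with random quadratic forms. It reaches error $\epsilon\|\vec B\|_*$, where
$\|\cdot\|_*$ is the nuclear norm, with
$O(\sqrt{\log(1/\delta)}/\epsilon+\log(1/\delta))$ products with $\vec B$ and
failure probability $\delta$. For $\vec B=f(\vec A)$, Chen and Hallman \cite{CH}
proposed to deflate an entire block Krylov subspace of $\vec A$. Their main
theorem \cite[\S3.1]{CH} says that, for a fixed $f$,
\begin{equation}\label{eq:CH}
 |\text{bias}|\le d\,\EE[\Delta],\qquad
 \text{variance}\le\Big(\sqrt V+d\sqrt{\EE[\Delta^2]}\Big)^2 .
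\end{equation}
Here $\Delta$ is the error in the Lanczos quadratic forms, and
$V\le\frac2m\EE\|\vec F\|_\F^2$, where $m$ is the number of samples and $\vec F$
is the part of $f(\vec A)$ left after deflation. The theorem also shows that
$\|\vec F\|_\F$ is no larger than for Hutch++ implemented with Lanczos.
Persson, Chen, and Musco \cite{PCM} later gave a priori bounds for this
remainder, again for a fixed $f$.

The Krylov-aware algorithm produces a quadrature rule that does not depend on
$f$. It is natural to ask whether this rule is accurate for all functions
together. For the polynomials of degree at most $r$, the known bounds and a
covering argument give such a guarantee with $O(r^{3/2}/\epsilon+r^2)$ matvecs
at constant failure probability, while one polynomial needs only
$O(r/\epsilon)$. We show that for small $\epsilon$ the true cost is
$r\sqrt{\log r}/\epsilon$, and that the algorithm of \cite{CH} attains it without
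modification.

\paragraph{Contributions}
Theorem~\ref{thm:main} is an a priori error bound for the Krylov-aware estimator
that holds for all bounded $f$ on one event of high probability.
Theorem~\ref{thm:lower} shows that for $\epsilon\le c/\sqrt L$ the resulting cost
is optimal up to an absolute constant, jointly in the degree, the accuracy, and
the failure probability. Section~\ref{sec:variants} contains two variants.
Theorem~\ref{thm:schatten} determines the cost for every Schatten norm between
the nuclear and Frobenius norms. Theorem~\ref{thm:single} replaces
\eqref{eq:CH} by a priori bounds valid for every block size. All proofs are
collected in Section~\ref{sec:proofs}.

\subsection{Motivating example}\label{sec:example}

If $\vec A$ is a Hamiltonian, thermal quantities are built from
$Z(\beta)=\tr(e^{-\beta\vec A})$ and the sums $\tr(g(\vec A)e^{-\beta\vec A})$.
The parameter $\beta$ and the filter $g$ are often chosen after looking at the
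output. For instance, the energy variance is
$Z(\beta)^{-1}\min_{t}\tr((\vec A-t\vec I)^2e^{-\beta\vec A})$, and one may
search for the $\beta$ at which it is largest. Both $t$ and $\beta$ then depend
on the random vectors used by the algorithm, so a bound for a fixed function does
not apply directly. A simultaneous relative error bound is preserved by any such
optimization; see Corollary~\ref{cor:thermal}.

\subsection{Notation}

Matrices and vectors are bold. The Euclidean norm of a vector is $|\vec x|$, and
its $\ell_s$ norm is $|\vec x|_s$. The operator and Frobenius norms are
$\|\cdot\|_2$ and $\|\cdot\|_\F$. For $s\in[1,2]$, we write $s'=s/(s-1)\in[2,\infty]$
and $\|f(\vec A)\|_{(s)}=(\sum_i|f(\lambda_i)|^s)^{1/s}$, so that
$\|\cdot\|_{(1)}=\|\cdot\|_*$. For a random variable,
$\|X\|_{L^k}=(\EE|X|^k)^{1/k}$. The real polynomials of degree at most $r$ form
the space $\Pol_r$. A \emph{function} is a bounded Borel function on
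$[\lambda_{\min},\lambda_{\max}]$. The letters $c$ and $C$ denote positive
absolute constants, which may change between occurrences. Given $r\ge1$ and
$\delta\in(0,1)$, we always write
\[
 L=\log\big(4(r+1)/\delta\big).
\]
Arithmetic is exact throughout.

\section{Background}

\subsection{The Krylov-aware estimator}

Let $\mathcal K_j(\vec A,\vec\Omega)$ be the span of the columns of
$\vec\Omega,\vec A\vec\Omega,\dots,\vec A^{j-1}\vec\Omega$. We state the main
algorithm of \cite{CH} in terms of subspaces, so that rank-deficient blocks need
no special treatment.

\begin{algorithm}[Chen and Hallman]\label{alg:main}
The parameters are integers $b,m,n\ge1$ and $q\ge0$.
\begin{enumerate}
\item Draw independent standard Gaussian $\vec\Omega\in\RR^{d\times b}$ and
 $\vec\psi_1,\dots,\vec\psi_m\in\RR^d$.
\item By block Lanczos, compute the compression $\vec T$ of $\vec A$ to
 $\mathcal K_{q+n}(\vec A,\vec\Omega)$, in an orthonormal basis whose first
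 $\hat b$ vectors span $\mathcal K_{q+1}(\vec A,\vec\Omega)$. Let $\vec P$ be the
 orthogonal projector onto $\mathcal K_{q+1}(\vec A,\vec\Omega)^\perp$.
\item For each $j$, put $\vec z_j=\vec P\vec\psi_j/|\vec P\vec\psi_j|$ and compute
 the compression $\vec T^{(j)}$ of $\vec A$ to $\mathcal K_n(\vec A,\vec z_j)$, in
 an orthonormal basis starting with $\vec z_j$.
\item For any $f$, return
 \[
  \est(f)=\tr\big([f(\vec T)]_{1:\hat b,1:\hat b}\big)
   +\frac{d-\hat b}{m}\sum_{j=1}^m[f(\vec T^{(j)})]_{1,1}.
 \]
\end{enumerate}
If $\hat b=d$, step 3 and the last sum are omitted.
\end{algorithm}

The algorithm uses at most $b(q+n)+mn$ matvecs. We write
$\err(f)=\est(f)-\tr(f(\vec A))$. By rotational invariance, we may and do assume
that $\vec A$ is diagonal when analyzing it. The next lemma collects standard
facts \cite{CH,CK}.

\begin{lemma}\label{lem:basic}
The map $\est$ is linear, and $\est(f)\ge0$ if $f\ge0$ on
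$[\lambda_{\min},\lambda_{\max}]$. Let $p\in\Pol_{2n-1}$ and
$\vec F=\vec Pp(\vec A)\vec P$, and put $v=2\|\vec F\|_\F^2/m$ and
$\gamma=2\|\vec F\|_2/m$. Then $\err(p)$ depends on $p$ only through $\vec F$.
Given $\vec\Omega$, it has mean zero, has variance at most $v$, and satisfies
\begin{equation}\label{eq:subgamma}
 \log\EE\big[e^{t\,\err(p)}\mid\vec\Omega\big]\le\frac{vt^2}{2(1-\gamma|t|)}
 \qquad\text{whenever }\gamma|t|<1 .
\end{equation}
\end{lemma}

\subsection{One-sided polynomial approximation}

Because $\est$ is a positive quadrature rule, it can be controlled by enclosing
$f$ between two polynomials, as in the classical Chebyshev--Markov--Stieltjes
inequalities. Define
\[
 \gap_r(f)=\inf\big\{\tr\big(p_+(\vec A)-p_-(\vec A)\big):\
 p_\pm\in\Pol_r,\ p_-\le f\le p_+\text{ on }[\lambda_{\min},\lambda_{\max}]\big\}.
\]
This quantity vanishes on $\Pol_r$. Let $E_r(f)$ be the error of best uniform
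approximation to $f$ from $\Pol_r$ on $[\lambda_{\min},\lambda_{\max}]$. Shifting
a best approximation up and down gives
\begin{equation}\label{eq:gap}
 \gap_r(f)\le 2d\,E_r(f).
\end{equation}
The left side can be much smaller than the right, because it only counts the
width of the enclosure at the eigenvalues.

\subsection{Lewis weights}\label{sec:lewis}

A theorem of Lewis \cite{Lewis} (see also \cite{CP}) states the following. If
$s\ge1$, and a $d\times R$ matrix has rank $R$ and no zero row, then its column
space has a basis matrix whose rows $\vec u_1,\dots,\vec u_d\in\RR^R$ satisfy
$\sum_i|\vec u_i|^{s-2}\vec u_i\vec u_i^\T=\vec I$.

We apply this, for $s\in[1,2]$, to the space
$\{(p(\lambda_1),\dots,p(\lambda_d)):p\in\Pol_\ell\}$. It contains the constant
vectors and has dimension $R\le\ell+1$. We call $w_i=|\vec u_i|^s$ the
\emph{Lewis weights of degree $\ell$ and exponent $s$}. Put
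$\vec W=\operatorname{diag}(w_i)$ and $\vec v_i=\vec u_i/|\vec u_i|$. Then
\begin{equation}\label{eq:lewis}
 \sum_i w_i\vec v_i\vec v_i^\T=\vec I,\qquad 0<w_i\le1,\qquad
 \sum_iw_i=R\le\ell+1 .
\end{equation}
For each $p\in\Pol_\ell$ there is $\vec c\in\RR^R$ with
$p(\lambda_i)=w_i^{1/s}\ip{\vec c}{\vec v_i}$ for all $i$, and every $\vec c$
arises in this way. Since
$|\vec c|^2=\sum_iw_i\ip{\vec c}{\vec v_i}^2
\le|\vec c|^{2-s}\sum_iw_i|\ip{\vec c}{\vec v_i}|^s$, we have
\begin{equation}\label{eq:sens}
 |\vec c|\le\|p(\vec A)\|_{(s)},\qquad
 |p(\lambda_i)|\le w_i^{1/s}\|p(\vec A)\|_{(s)} .
\end{equation}
The weights are used only in the analysis and are never computed.

\section{Simultaneous trace estimation}

By \eqref{eq:sens}, a polynomial can concentrate only on eigenvalues of large
Lewis weight. Our main observation is that a block Krylov subspace with block
size $b$ nearly contains every eigenvector whose weight is well above $1/b$.
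There may be on the order of $b(q+1)$ such eigenvectors, and they may lie
anywhere in the spectrum.

\begin{lemma}\label{lem:deflation}
Let $w_i$ be the Lewis weights of degree $\ell\le q$ and exponent $s\in[1,2]$,
and let $\rho=\max\{1,\lfloor b/700\rfloor\}$. Then
\begin{enumerate}
\item[(i)] $\|\vec W^{1/s}\vec P\|_2\le2\rho^{-1/s}$ with probability at least
 $1-(\ell+1)2^{-\rho}$;
\item[(ii)] $\EE[\vec P_{ii}]\le\min\{1,4(\rho w_i)^{-2/s}\}$ for every $i$.
\end{enumerate}
\end{lemma}

Neither the dimension nor any eigenvalue gap appears here. On the event in (i)
with $s=1$, \eqref{eq:sens} gives
$\|p(\vec A)\vec P\|_2\le C\|p(\vec A)\|_*/b$ for all $p\in\Pol_\ell$ at once.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg:main} on any symmetric
$\vec A$ with $q\ge r$, $2n-1\ge r$, $b\ge2100L$, and $m\ge1$. With probability at
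least $1-\delta$, every function $f$ satisfies
\begin{equation}\label{eq:main}
 |\est(f)-\tr(f(\vec A))|\le\epsilon\,\|f(\vec A)\|_*+(1+\epsilon)\gap_r(f),
 \qquad \epsilon=C\sqrt{\frac{L}{bm}} .
\end{equation}
\end{theorem}

In particular, every $p\in\Pol_r$ that is nonnegative on the spectrum is
integrated to relative error $\epsilon$. Taking $p$ to be a square shows that the
Hankel matrix $\vec H=[\tr(\vec A^{i+j})]_{0\le i,j\le r/2}$ and its estimate
satisfy $(1-\epsilon)\vec H\preceq\widehat{\vec H}\preceq(1+\epsilon)\vec H$,
however ill-conditioned $\vec H$ is.

For the converse, consider any randomized algorithm that makes at most $N$
adaptively chosen matvecs and outputs a map $\hat t:\Pol_r\to\RR$. We say that it
\emph{solves the $(r,\epsilon,\delta,s)$ problem in dimension $d$} if, for every
symmetric $\vec A\in\RR^{d\times d}$ with $\|\vec A\|_2\le1$, with probability at
least $1-\delta$,
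\begin{equation}\label{eq:problem}
 |\hat t(p)-\tr(p(\vec A))|\le\epsilon\|p(\vec A)\|_{(s)}
 \qquad\text{for all }p\in\Pol_r .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $d,r\ge1$, $0<\delta\le1/3$, and $0<\epsilon\le c/\sqrt L$. Every algorithm
that solves the $(r,\epsilon,\delta,1)$ problem in dimension $d$ has
\[
 N\ge c\min\big\{d,\ r\sqrt L/\epsilon\big\}.
\]
This remains true if \eqref{eq:problem} is required only for polynomials that are
nonnegative on $[-1,1]$.
\end{theorem}

\subsection{Choice of parameters}

Given a target accuracy $\epsilon$, take
\begin{equation}\label{eq:params}
 q=r,\qquad n=\lceil(r+1)/2\rceil,\qquad
 b=m=\big\lceil C(\sqrt L/\epsilon+L)\big\rceil .
\end{equation}
Then \eqref{eq:main} holds at a cost of $O(r\sqrt L/\epsilon+rL)$ matvecs. When
$\epsilon\le c/\sqrt L$ the first term dominates. Since $d$ matvecs determine
$\vec A$, the complexity in this range is
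\[
 \Theta\Big(\min\Big\{d,\ \frac{r}{\epsilon}\sqrt{\log(r/\delta)}\Big\}\Big)
 \qquad(\delta\le1/3).
\]
The degree $r$ is set by the functions of interest. For the example of
Section~\ref{sec:example} we obtain the following.

\begin{corollary}\label{cor:thermal}
Let $\epsilon,\eta,\delta\in(0,1)$, $j\ge0$, and
$\Gamma=\beta_{\max}(\lambda_{\max}-\lambda_{\min})$. There is a degree
$r=O\big(j+\sqrt{\Gamma\log(4d/\eta)}+\log(4d/\eta)\big)$ such that, with the
parameters \eqref{eq:params} and with probability at least $1-\delta$, every
$f(x)=g(x)e^{-\beta x}$ with $g\in\Pol_j$ and $0\le\beta\le\beta_{\max}$ satisfies
\[
 |\err(f)|\le\epsilon\tr\big(|g(\vec A)|e^{-\beta\vec A}\big)
 +\eta\,Z(\beta)\max_{[\lambda_{\min},\lambda_{\max}]}|g| .
\]
\end{corollary}

\subsection{Relation to past work}

The closest results are the main theorem of \cite{CH} and the low-rank
approximation bounds of \cite{PCM}. When $q\ge r$, the comparison in \cite{CH}
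transfers the Hutch++ analysis to each fixed $p\in\Pol_r$. A union bound over a
$\frac12$-net with $5^{r+1}$ points then gives the cost
$O(r^{3/2}/\epsilon+r^2)$ quoted in the introduction. This is the best
simultaneous bound that we can extract from earlier work.

Other guarantees for families of functions use different error measures. The
uniform bounds for stochastic Lanczos quadrature in \cite{CTU}, and the bounds
with deflation in \cite{BJMMR}, control distances such as the Wasserstein
distance between spectral measures. They give additive errors, which need not be
small relative to $\|f(\vec A)\|_*$. Matti, He, Kressner, and Lam \cite{MHKL}
obtain the $1/\epsilon$ rate for positive semidefinite parameter-dependent
matrices, with the error integrated over the parameter. Saibaba and Ipsen
\cite{SI} use nets and chaining to analyze trace estimation without deflation over
a parameter set.

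Lower bounds for a single trace appear in \cite{MMMW} and, for Schatten norms, in
\cite{WZZ}. Lower bounds that reflect the degree of polynomial approximation
appear in \cite{Chewi,DEM,MMSUW}. We know of no earlier bound that captures the
product of $r$, $1/\epsilon$, and $\sqrt{\log(r/\delta)}$.

Several ideas in the proofs come from elsewhere. Using Lewis weights to reduce a
supremum over an $\ell_1$ ball to a few linear functionals goes back to Talagrand
\cite{Tal}; see also \cite{CP}, and \cite{MMMWZ} for Lewis weights of
polynomials. The random matrix in Lemma~\ref{lem:moment} is a masked sample
covariance matrix, for which the general bounds \cite{LV,CGT} carry factors of
$\log d$. We avoid them by comparing moments with those of a small Gaussian
matrix, in the manner of Bandeira and van Handel \cite{BvH}, together with an
operator Cauchy--Schwarz argument of the kind used by Buchholz \cite{Buch}. Our
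lower bound follows the principle of \cite{BHSW} that an invariant random matrix
stays random on the subspace that has not been queried. Its determinant recursion
is related to the factorization of the characteristic polynomial of a Haar
unitary matrix in \cite{BHNY}.

\section{Variants}\label{sec:variants}

\subsection{Other Schatten norms}

For $s>1$, the tolerance in \eqref{eq:problem} is smaller and the price of
uniformity becomes a power of $r$. Algorithm~\ref{alg:main} remains optimal.

\begin{theorem}\label{thm:schatten}
Let $s\in[1,2]$, $\delta=1/3$, $\kappa=\min\{s',L\}$, and
$0<\epsilon\le c/\sqrt\kappa$. The least number of matvecs with which the
$(r,\epsilon,\delta,s)$ problem in dimension $d$ can be solved is
\[
 \Theta\big(\min\{d,\ (r\sqrt\kappa/\epsilon)^s\}\big),
\]
with constants independent of $s$. Algorithm~\ref{alg:main} solves it with $q=r$,
$n=\lceil(r+1)/2\rceil$, and
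$b=m=\lceil C(r+1)^{s-1}(\sqrt\kappa/\epsilon)^s\rceil$.
\end{theorem}

\subsection{One function and any block size}

Theorem~\ref{thm:main} needs a block size of logarithmic order. For a fixed
function, no condition on the parameters is needed.

\begin{theorem}\label{thm:single}
Let $w_i$ be the Lewis weights of degree $q$ and exponent $1$, and put
\[
 \sigma(f)^2=\sum_if(\lambda_i)^2\min\{1,(bw_i)^{-2}\}.
\]
For all $b,q,m,n$ and every function $f$,
\[
 |\EE[\err(f)]|\le\gap_{2n-1}(f),\qquad
 \|\err(f)\|_{L^2}\le\frac{C\sigma(f)}{\sqrt m}+3\gap_{2n-1}(f).
\]
Moreover, $\sigma(p)\le\|p(\vec A)\|_*/\sqrt b$ for $p\in\Pol_q$.
\end{theorem}

The a priori estimate for $\Delta$ in \cite{CH} is $2E_{2n-1}(f)$. By
\eqref{eq:gap}, our bias bound is never worse than what \eqref{eq:CH} gives with
that estimate. The Frobenius bounds of \cite{PCM} compare with a best
approximation of rank at most $b$, and can be stronger than ours when the spectrum
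of $f(\vec A)$ decays quickly. On the other hand, $\sigma(f)$ can be far below the
best rank-$b$ error. If $\vec A$ has $q+1$ distinct eigenvalues, each of
multiplicity $K\ll b\ll d$, then $w_i=1/K$. For $f=1$ this gives
$\sigma(f)^2=d(K/b)^2$, while the squared best rank-$b$ error is $d-b$.

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Linearity is clear. Positivity holds because every compression of $\vec A$ has its
spectrum in $[\lambda_{\min},\lambda_{\max}]$.

View $\vec T$ as an operator on $\mathcal K_{q+n}(\vec A,\vec\Omega)$. If
$\vec x\in\mathcal K_{q+1}(\vec A,\vec\Omega)$, then $\vec T^j\vec x=\vec A^j\vec x$
for $j\le n-1$. Hence $\vec x^\T\vec T^k\vec x=\vec x^\T\vec A^k\vec x$ for
$k\le2n-1$. The same holds for $\vec T^{(j)}$ and $\vec z_j$. Thus $\err(p)=0$ if
$\hat b=d$, and otherwise
\[
 \err(p)=\frac1m\sum_{j=1}^m\big((d-\hat b)\,\vec z_j^\T\vec F\vec z_j-\tr\vec F\big).
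\]
Fix $\vec\Omega$. The variable $|\vec P\vec\psi_j|^2$ has mean $d-\hat b$ and is
independent of $\vec z_j$. So $\err(p)$ is the conditional expectation of
$X=\frac1m\sum_j(\vec\psi_j^\T\vec F\vec\psi_j-\tr\vec F)$ given
$\vec z_1,\dots,\vec z_m$, and by Jensen's inequality it suffices to treat $X$.
This variable has mean zero and variance $v$. For a standard normal $g$ and
$|x|<1/2$,
\[
 \log\EE e^{x(g^2-1)}=-x-\tfrac12\log(1-2x)\le \frac{x^2}{1-2|x|}.
\]
Diagonalizing $\vec F$ and summing gives \eqref{eq:subgamma}.
\end{proof}

Lemma~\ref{lem:deflation} relies on the following moment bound.

\begin{lemma}\label{lem:moment}
Let $\rho\ge1$ and $b\ge700\rho$ be integers. Let
$\vec a_1,\dots,\vec a_d\in\RR^R$ satisfy $|\vec a_i|\le1$ and
$\sum_i\vec a_i\vec a_i^\T\preceq\rho\vec I$. Let
$\vec\omega_1,\dots,\vec\omega_d\in\RR^b$ be independent standard Gaussian vectors,
and define
\[
 X_{ij}=\ip{\vec\omega_i}{\vec\omega_j}/b-\delta_{ij},\qquad
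 \vec Z_{ij}=\ip{\vec a_i}{\vec a_j}X_{ij}.
\]
Then $\EE|\vec Z^j\vec e_i|^2\le16^{-j}|\vec a_i|^2$ for all $i$ and $1\le j\le\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.} Let $k=2j$ and $\vec C_l=\vec a_l\vec a_l^\T$. With
$i_0=i_k=i$,
\[
 |\vec Z^j\vec e_i|^2=(\vec Z^k)_{ii}=\sum_{i_1,\dots,i_{k-1}}
 \vec a_i^\T\vec C_{i_1}\cdots\vec C_{i_{k-1}}\vec a_i\prod_{t=1}^kX_{i_{t-1}i_t}.
\]
Each $X_{ll'}$ is the average over $\alpha\in\{1,\dots,b\}$ of the centered
products $\omega_{l\alpha}\omega_{l'\alpha}-\EE[\omega_{l\alpha}\omega_{l'\alpha}]$.
By Wick's formula, the expectation of a product of $k$ such terms is a sum over
the pairings of the $2k$ Gaussian factors that never pair two factors of the same
term. A pairing contributes $1$ if paired factors have equal row indices and equal
column indices, and $0$ otherwise. Summing over the column indices gives
\[
 \EE\prod_{t=1}^kX_{i_{t-1}i_t}
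 =\sum_\pi c_\pi\,\mathbf 1\{t\mapsto i_t\text{ is constant on each block of }\pi\}.
\]
Here $\pi$ ranges over the partitions of $\{0,\dots,k-1\}$, and $c_\pi\ge0$ depends
only on $\pi$, $k$, and $b$. Therefore
\begin{equation}\label{eq:wick}
 \EE(\vec Z^k)_{ii}=\sum_\pi c_\pi\,\vec a_i^\T\vec B_\pi\vec a_i,\qquad
 \vec B_\pi=\sum\vec C_{i_1}\cdots\vec C_{i_{k-1}} .
\end{equation}
The last sum is over all labelings that are constant on the blocks of $\pi$ and
equal to $i$ on the block of $0$. Different blocks may receive the same label.

\emph{Step 2: $\|\vec B_\pi\|_2\le\rho^{|\pi|-1}$,} where $|\pi|$ is the number of
blocks. We write $\vec B_\pi$ as a composition of one operator for each
$t=k-1,\dots,1$. The label of a block is stored in an auxiliary tensor factor
$\RR^d$ from its largest element to its smallest. If $t$ is in the block of $0$, we
apply $\vec C_i$, which has norm at most $1$. For the other blocks we apply:
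\begin{itemize}
\item $\sum_l\vec C_l$ if the block is $\{t\}$. This has norm at most $\rho$.
\item $\vec x\mapsto\sum_l\vec C_l\vec x\otimes\vec e_l$ if $t$ is the largest
 element of a block of size at least two. This has norm
 $\|\sum_l\vec C_l^2\|_2^{1/2}\le\sqrt\rho$.
\item $\vec x\otimes\vec e_l\mapsto\vec C_l\vec x\otimes\vec e_l$ if $t$ is neither
 largest nor smallest in its block. This is block diagonal with norm at most $1$.
\item $\vec x\otimes\vec e_l\mapsto\vec C_l\vec x$ if $t$ is the smallest element of
 a block of size at least two. This is the adjoint of the second map.
\end{itemize}
Each operator acts as the identity on the factors belonging to other blocks. The
composition is $\vec B_\pi$, and each block not containing $0$ contributes at most
$\rho$ to the product of the norms.

\emph{Step 3: comparison.} Let $\vec G$ be a $b\times\rho$ standard Gaussian matrix
and $\vec S=\vec G^\T\vec G/b-\vec I$. This is the matrix $\vec Z$ in the special
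case $d=\rho$, $R=1$, $\vec a_l=1$, where $\vec B_\pi=\rho^{|\pi|-1}$ exactly. So
\eqref{eq:wick} and Step 2 give
\[
 \EE(\vec Z^k)_{ii}\le|\vec a_i|^2\,\EE(\vec S^k)_{11}
 \le|\vec a_i|^2\,\EE\|\vec S\|_2^k .
\]
It remains to show that $\|\vec S\|_2$ has $L^{2\rho}$ norm at most $1/4$. Let
$\zeta=\max_l|\sigma_l(\vec G)-\sqrt b|$, where $\sigma_l$ are the singular values.
By \cite[Theorem II.13]{DS}, $\PP(\zeta>\sqrt\rho+t)\le2e^{-t^2/2}$ for $t\ge0$.
Integrating,
\[
 \EE(\zeta-\sqrt\rho)_+^{4\rho}\le2\cdot2^{2\rho}(2\rho)!\le(4\rho)^{2\rho},
\]
so $\|\zeta\|_{L^{4\rho}}\le3\sqrt\rho$. Since
$\|\vec S\|_2\le2\zeta/\sqrt b+\zeta^2/b$, its $L^{2\rho}$ norm is at most
$6/\sqrt{700}+9/700<1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deflation}]
If $\rho=1$, both claims follow from $w_i\le1$. Otherwise $b\ge700\rho$. Put
\[
 \eta_i=\max\{w_i,1/\rho\}^{1/s}\le1,\qquad \vec a_i=\vec u_i/\eta_i .
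\]
Then $|\vec a_i|^2=\min\{1,\rho w_i\}^{2/s}\le\min\{1,\rho w_i\}$, so
$\sum_i\vec a_i\vec a_i^\T\preceq\rho\vec I$ by \eqref{eq:lewis}. Let $\vec Z$ be
the matrix of Lemma~\ref{lem:moment}, with $\vec\omega_i$ the rows of $\vec\Omega$.

Let $\vec x$ be any vector in the range of $\vec P$ with $|\vec x|\le1$, and put
$y_i=\eta_ix_i$. For every $p\in\Pol_\ell$ we have $\vec x^\T p(\vec A)\vec\Omega=0$.
Hence
\[
 \sum_jy_j\vec a_j\vec\omega_j^\T=\sum_jx_j\vec u_j\vec\omega_j^\T=\vec 0,
\]
and so $(\vec Z\vec y)_i=-|\vec a_i|^2y_i$. Equivalently,
\begin{equation}\label{eq:recursion}
 \vec y=\vec h-\vec Z\vec y,\qquad h_i=(1-|\vec a_i|^2)\,y_i .
\end{equation}
If $w_i\ge1/\rho$ then $h_i=0$, and otherwise $|h_i|\le\rho^{-1/s}|x_i|$. Thus
$|\vec h|\le\rho^{-1/s}$.

(i) If $\|\vec Z\|_2\le1/2$, then \eqref{eq:recursion} gives
$|\vec W^{1/s}\vec x|\le|\vec y|\le2\rho^{-1/s}$ for all such $\vec x$. By
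Lemma~\ref{lem:moment} and $\sum_i|\vec a_i|^2\le\rho R$,
\[
 \PP(\|\vec Z\|_2>1/2)\le4^\rho\,\EE\tr(\vec Z^{2\rho})
 \le\rho R\,4^{-\rho}\le(\ell+1)2^{-\rho}.
\]

(ii) Iterating \eqref{eq:recursion} gives
$\vec y=\sum_{j<\rho}(-\vec Z)^j\vec h+(-\vec Z)^\rho\vec y$. Take the $i$th
coordinate and use $|\vec y|\le1$. The supremum of $|x_i|$ over our vectors $\vec x$
is $\sqrt{\vec P_{ii}}$, so
\[
 w_i^{1/s}\sqrt{\vec P_{ii}}
 \le\rho^{-1/s}\sum_{j=0}^{\rho-1}|\vec Z^j\vec e_i|+|\vec Z^\rho\vec e_i| .
\]
By Lemma~\ref{lem:moment}, the right side has $L^2$ norm at most
$\frac43\rho^{-1/s}+4^{-\rho}\le2\rho^{-1/s}$. Also $\vec P_{ii}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We allow any $s\in[1,2]$ in the first step, for later use.

\emph{Step 1: reduction to kernel polynomials.} Take the Lewis weights of degree $r$
and exponent $s$. Since $b\ge2100L$, we have $\rho\ge2L$ and $\rho\ge b/1400$. So the
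event in Lemma~\ref{lem:deflation}(i) fails with probability at most
$(r+1)e^{-L}=\delta/4$. Fix $\vec\Omega$ in this event. Then
$w_i^{1/s}\sqrt{\vec P_{ii}}=|\vec P\vec W^{1/s}\vec e_i|\le2\rho^{-1/s}$, and hence
\[
 w_i^{2/s-1}\vec P_{ii}\le\big(w_i^{1/s}\sqrt{\vec P_{ii}}\big)^{2-s}\le2\rho^{1-2/s}.
\]
For $l=1,\dots,d$, choose $k_l\in\Pol_r$ with
$k_l(\lambda_i)=w_i^{1/s}\ip{\vec v_l}{\vec v_i}$. Put
$\vec F_l=\vec Pk_l(\vec A)\vec P$ and $X_l=\err(k_l)$. Since
$|k_l(\lambda_i)|\le w_i^{1/s}$ and $\sum_iw_i\ip{\vec v_l}{\vec v_i}^2=1$,
\begin{equation}\label{eq:Fl}
 \|\vec F_l\|_2\le2\rho^{-1/s},\qquad
 \|\vec F_l\|_\F^2\le\sum_i\vec P_{ii}\,w_i^{2/s}\ip{\vec v_l}{\vec v_i}^2
 \le2\rho^{1-2/s}.
\end{equation}
If $p\in\Pol_r$ has coefficient vector $\vec c$ as in Section~\ref{sec:lewis}, then
$\vec c=\sum_lw_l\ip{\vec c}{\vec v_l}\vec v_l$. On $\Pol_r$, the functional $\err$
is linear and depends only on the values at the eigenvalues. Therefore
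\begin{equation}\label{eq:expand}
 \err(p)=\sum_lw_l\ip{\vec c}{\vec v_l}X_l .
\end{equation}
Let $\Phi=\sup\{|\err(p)|:p\in\Pol_r,\ \|p(\vec A)\|_{(s)}=1\}$, so that
$|\err(p)|\le\Phi\|p(\vec A)\|_{(s)}$ on $\Pol_r$.

\emph{Step 2: the supremum.} Now let $s=1$ and $\|p(\vec A)\|_*=1$. Then
\eqref{eq:expand} reads $\err(p)=\sum_lp(\lambda_l)X_l$. The numbers $|p(\lambda_l)|$
sum to $1$, and $|p(\lambda_l)|\le w_l$ by \eqref{eq:sens}. For $t>0$, Jensen's
inequality gives
\[
 e^{t|\err(p)|}\le\sum_l|p(\lambda_l)|e^{t|X_l|}\le\sum_lw_le^{t|X_l|}.
\]
The right side does not depend on $p$, so it also bounds $e^{t\Phi}$. By
\eqref{eq:Fl}, each $X_l$ satisfies \eqref{eq:subgamma} with $v=\gamma=4/(\rho m)$.
As $\sum_lw_l\le r+1$,
\[
 \EE[e^{t\Phi}\mid\vec\Omega]\le2(r+1)\exp\Big(\frac{vt^2}{2(1-\gamma t)}\Big),
 \qquad 0<t<1/\gamma .
\]
The Chernoff bound for sub-gamma variables \cite[\S2.4]{BLM} shows that, outside an
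event of probability $2(r+1)e^{-L}=\delta/2$,
\[
 \Phi\le\sqrt{2vL}+\gamma L=\sqrt{\frac{8L}{\rho m}}+\frac{4L}{\rho m}
 \le C\sqrt{\frac L{bm}}=\epsilon .
\]

\emph{Step 3: general functions.} Suppose $\Phi\le\epsilon$, and let
$p_-\le f\le p_+$ with $p_\pm\in\Pol_r$. By positivity,
\[
 \est(f)\le\est(p_+)\le\tr(p_+(\vec A))+\epsilon\|p_+(\vec A)\|_*
 \le\tr(f(\vec A))+\epsilon\|f(\vec A)\|_*+(1+\epsilon)\tr((p_+-f)(\vec A)).
\]
The lower bound with $p_-$ is symmetric. Taking the infimum over $p_\pm$ proves
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thermal}]
Let $\tau=\eta/(4d)$. By \cite[Theorem 4.1]{SV}, some polynomial $h$ of degree
$O(\sqrt{\max\{\Gamma,\log(1/\tau)\}\log(1/\tau)})$ is within $\tau$ of $e^{-x}$ on
$[0,\Gamma]$. Then $g(x)e^{-\beta\lambda_{\min}}h(\beta(x-\lambda_{\min}))$ is within
$\tau Z(\beta)\max|g|$ of $f$ on $[\lambda_{\min},\lambda_{\max}]$. Apply
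\eqref{eq:gap} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:schatten}]
We have $\sqrt\kappa/\epsilon\ge\kappa\ge2$ and $s-1\ge1/s'$, so
$b\ge C\kappa(r+1)^{1/s'}$. If $\kappa=s'$, then
$\kappa(r+1)^{1/s'}\ge s'+\log(r+1)\ge L/2$. Otherwise $\kappa=L$. In both cases
$b\ge2100L$ for large $C$, and Step 1 of the proof of Theorem~\ref{thm:main} applies
outside an event of probability $1/12$. Fix $\vec\Omega$ as in that step.

Let $\|p(\vec A)\|_{(s)}=1$. Then $|\vec c|\le1$. The conjugate exponent $\kappa'$ is
at least $s$, so
$\sum_lw_l|\ip{\vec c}{\vec v_l}|^{\kappa'}\le\sum_lw_l|\ip{\vec c}{\vec v_l}|^s=1$.
H\"older's inequality in \eqref{eq:expand} gives
$\Phi\le(\sum_lw_l|X_l|^\kappa)^{1/\kappa}$. Integrating the tail bound that follows
from \eqref{eq:subgamma}, and using \eqref{eq:Fl} with $m=b\ge\kappa$,
\[
 \|X_l\|_{L^\kappa}\le C\Big(\|\vec F_l\|_\F\sqrt{\kappa/m}+\|\vec F_l\|_2\,\kappa/m\Big)
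 \le C\sqrt\kappa\,b^{-1/s}.
\]
Since $(r+1)^{1/\kappa}\le e(r+1)^{1/s'}$, we get
$\EE[\Phi\mid\vec\Omega]\le C(r+1)^{1/s'}\sqrt\kappa\,b^{-1/s}$. This is at most
$\epsilon/4$ for the stated $b$, because $s/s'=s-1$. By Markov's inequality, the total
failure probability is at most $1/12+1/4=1/3$. The cost is
$O(rb)=O((r\sqrt\kappa/\epsilon)^s)$. Alternatively, $d$ matvecs determine $\vec A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $p_-\le f\le p_+$ with $p_\pm\in\Pol_{2n-1}$, and put
$g=\tr((p_+-p_-)(\vec A))$. By positivity,
\[
 \err(p_-)-g\le\err(f)\le\err(p_+)+g .
\]
Taking expectations bounds the bias by $g$. Define the seminorm $\tilde\sigma$ by
$\tilde\sigma(h)^2=\sum_ih(\lambda_i)^2\EE[\vec P_{ii}]$. Lemma~\ref{lem:basic} gives
$\EE[\err(p_\pm)^2]\le2\tilde\sigma(p_\pm)^2/m$. Also
$\tilde\sigma(p_\pm-f)\le\|(p_\pm-f)(\vec A)\|_*\le g$. Hence
\[
 \|\err(f)\|_{L^2}\le g+\big(\EE[\err(p_+)^2+\err(p_-)^2]\big)^{1/2}
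 \le g+\frac{2(\tilde\sigma(f)+g)}{\sqrt m}.
\]
Lemma~\ref{lem:deflation}(ii) gives $\tilde\sigma(f)\le C\sigma(f)$, and we take the
infimum over $p_\pm$. Finally, for $p\in\Pol_q$, \eqref{eq:lewis} and \eqref{eq:sens}
give $b\,\sigma(p)^2\le\sum_ip(\lambda_i)^2/w_i=|\vec c|^2\le\|p(\vec A)\|_*^2$.
\end{proof}

\subsection{Lower bounds}

Let $D\le d/2$ be a positive integer and let $\vec U$ be a Haar-distributed
$D\times D$ unitary matrix, with eigenvalues $e^{\ii\theta_l}$. Identify $\CC^D$ with
$\RR^{2D}$ and set
\[
 \vec A=\tfrac12(\vec U+\vec U^*)\oplus\vec I_{d-2D}.
\]
This matrix is real symmetric. Its eigenvalues are the numbers $\cos\theta_l$, each
taken twice, and $d-2D$ ones.

In this subsection $R=r+1$. Put $\nu_j=2(R-j)/R^2$ and $\phi_a=2\pi a/R$, and consider
the Fej\'er kernel
\[
 K(\theta)=\Big|\frac1R\sum_{j=0}^re^{\ii j\theta}\Big|^2
 =\frac1R+\sum_{j=1}^r\nu_j\cos j\theta .
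\]
For $a=1,\dots,r$, define $p_a\in\Pol_r$ by
$p_a(\cos\theta)=\frac12(K(\theta-\phi_a)+K(\theta+\phi_a))$. We have $K(\phi_a)=0$ for
these $a$, and $\sum_{a=0}^rK(\theta\pm\phi_a)=1$. Therefore
\begin{equation}\label{eq:pa}
 p_a(1)=0,\qquad\text{and}\qquad p_a\ge0,\quad\sum_{a=1}^rp_a\le1\quad\text{on }[-1,1].
\end{equation}
With $\mu=D/R$, it follows that
\begin{equation}\label{eq:Y}
 \tr(p_a(\vec A))=2(\mu+Y_a),\qquad
 Y_a=\sum_{j=1}^r\nu_j\cos(j\phi_a)\Re\tr(\vec U^j).
\end{equation}
For $\vec x\in\RR^r$, let $M_k(\vec x)=r^{-1/k}|\vec x|_k$. This is a norm, and it is
nondecreasing in $k$. The next two lemmas show that $M_k(\vec Y)$ is of order $\sqrt k$,
and that $N\ll D$ matvecs can predict only a small part of $\vec Y$.

\begin{lemma}\label{lem:prior}
Let $k\ge2$ be even and $D\ge2kr$. Then
\[
 \|M_k(\vec Y)\|_{L^k}\ge\sqrt k/10,\qquad \|M_{2k}(\vec Y)\|_{L^{2k}}\le\sqrt{2k}.
\]
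If also $r\ge400^k$, then $\EE M_k(\vec Y)\ge\sqrt k/160$.
\end{lemma}

\begin{proof}
We use the moment identity of Diaconis and Shahshahani, in the form of
\cite[Theorem 2.1]{DE}. Let $g_1,g_2,\dots$ be independent standard complex Gaussians.
If $D\ge\max\{\sum_jj\alpha_j,\sum_jj\beta_j\}$, then the expectation of
$\prod_j\tr(\vec U^j)^{\alpha_j}\overline{\tr(\vec U^j)}{}^{\beta_j}$ is unchanged when
each $\tr(\vec U^j)$ is replaced by $\sqrt j\,g_j$.

So the moments of $\vec Y$ up to order $2k$ are those of a centered Gaussian vector
$\vec G$ with covariance
$\vec\Sigma=\vec B\operatorname{diag}(j\nu_j^2/2)\vec B^\T$, where
$\vec B_{aj}=\cos(j\phi_a)$. The matrix $\vec B$ is the real part of a submatrix of the
$R\times R$ Fourier matrix, so $\|\vec B\|_2^2\le R$. Since $j\nu_j^2/2\le1/R$, we get
$\|\vec\Sigma\|_2\le1$.

The sum $\sum_{a=1}^r\cos^2(j\phi_a)$ equals $R-1$ if $2j=R$, and $R/2-1$ otherwise.
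It is therefore at least $r/4$. Also $\sum_jj\nu_j^2/2=(R^2-1)/(6R^2)\ge1/8$. Hence
$\frac1r\sum_a\vec\Sigma_{aa}\ge1/32$.

A standard real Gaussian has $k$th moment between $(k/e)^{k/2}$ and $k^{k/2}$. With
$X=M_k(\vec Y)^k$, Jensen's inequality gives
$\EE X\ge(k/(32e))^{k/2}\ge(k/100)^{k/2}$. Likewise $\vec\Sigma_{aa}\le1$ gives
$\EE M_{2k}(\vec Y)^{2k}\le(2k)^k$. Finally, the Gaussian Poincar\'e inequality gives
\[
 \operatorname{Var}X=\operatorname{Var}\Big(\frac1r\sum_aG_a^k\Big)
 \le\|\vec\Sigma\|_2\,\frac{k^2}{r^2}\sum_a\EE G_a^{2k-2}
 \le\frac{k^2(2k)^{k-1}}r\le\frac{k\,200^k}{2r}(\EE X)^2 .
\]
If $r\ge400^k$, then $\EE X^2\le2(\EE X)^2$. The Paley--Zygmund inequality gives
$\PP(X\ge\frac12\EE X)\ge\frac18$, and on this event $M_k(\vec Y)\ge\sqrt k/20$.
\end{proof}

\begin{lemma}\label{lem:posterior}
Suppose an algorithm makes at most $N\le D/4$ matvecs with $\vec A$. There is a
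$\sigma$-algebra $\mathcal F$, containing its random seed and all the answers it
receives, such that $\bar{\vec Y}=\EE[\vec Y\mid\mathcal F]$ satisfies
$\|M_k(\bar{\vec Y})\|_{L^k}\le C\sqrt{kN/D}$ for all $k\ge2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the conditional law.} We may assume exactly $N$ matvecs are made. Each can
be answered with one product with $\vec U$ and one with $\vec U^*$. We reveal these $2N$
products one at a time and maintain a partial isometry $\vec U_t$ of rank $t$, with
$\vec U_0=\vec0$. The invariant is that, given the past, $\vec U=\vec U_t+\vec V$, where
$\vec V$ is a uniformly random isometry from $\ker\vec U_t$ onto $\ker\vec U_t^*$,
extended by zero.

To answer a product with $\vec U$, it suffices to reveal $\vec y=\vec U\vec x$ for one
unit vector $\vec x\in\ker\vec U_t$ determined by the past. We take the normalized
projection of the query onto $\ker\vec U_t$, or any unit vector there if the projection
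vanishes. By the invariance of Haar measure, $\vec y$ is uniform on the unit sphere of
$\ker\vec U_t^*$, and the invariant holds for $\vec U_{t+1}=\vec U_t+\vec y\vec x^*$.
For a product with $\vec U^*$ the update is the same, except that $\vec y$ is determined
by the past and $\vec x$ is uniform.

Let $\mathcal F$ be generated by the seed and all revealed vectors. Given $\mathcal F$,
the law of $\vec V$ is invariant under multiplication by unit scalars $\zeta$, and
$\tr((\vec U_{2N}+\zeta\vec V)^j)$ is a polynomial in $\zeta$. Averaging over $\zeta$
gives
\begin{equation}\label{eq:condmean}
 \EE[\tr(\vec U^j)\mid\mathcal F]=\tr(\vec U_{2N}^j).
\end{equation}

\emph{Step 2: a martingale.} For $|z|<1$, let
$\Lambda_t(z)=-\sum_{j\ge1}z^j\tr(\vec U_t^j)/j$. This is the analytic logarithm of
$\det(\vec I-z\vec U_t)$ that vanishes at $0$. By the matrix determinant lemma,
\[
 \frac{\det(\vec I-z\vec U_{t+1})}{\det(\vec I-z\vec U_t)}=1-\alpha(z),\qquad
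 \alpha(z)=z\,\vec x^*(\vec I-z\vec U_t)^{-1}\vec y .
\]
We claim that $|\alpha(z)|\le|z|$ for all unit vectors $\vec x\in\ker\vec U_t$ and
$\vec y\in\ker\vec U_t^*$. Let $\vec g=(\vec I-z\vec U_t)^{-1}\vec y$. The sum
$\vec g=\vec y+z\vec U_t\vec g$ is orthogonal, so $|\vec g|^2-|\vec U_t\vec g|^2\le1$.
The left side is the squared norm of the projection of $\vec g$ onto $\ker\vec U_t$,
which proves the claim. In particular $\Re(1-\alpha)>0$ on the disc, and
$\Lambda_{t+1}-\Lambda_t=\log(1-\alpha)$ with the principal branch.

Fix $z$ and condition on the past. Then $\alpha(z)$ is a linear or antilinear functional,
of norm at most $1$, of a uniform unit vector in a complex space of dimension
$D-t\ge D/2$. Its law is therefore rotationally symmetric, and
$\EE|\alpha|^{2j}\le j!\,(2/D)^j$. The increment $\Im\log(1-\alpha)$ is symmetric, and
its absolute value is at most $\arcsin|\alpha|\le\pi|\alpha|/2$. Using
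$(2j)!\ge2^j(j!)^2$, for real $u$ we obtain
\[
 \EE\, e^{u\Im\log(1-\alpha)}
 \le\sum_{j\ge0}\frac{(\pi u/2)^{2j}\,j!\,(2/D)^j}{(2j)!}\le e^{\pi^2u^2/(4D)} .
\]
Over the $2N$ steps this gives $\EE e^{u\Im\Lambda_{2N}(z)}\le e^{\pi^2u^2N/(2D)}$. Hence
\begin{equation}\label{eq:imlog}
 \|\Im\Lambda_{2N}(z)\|_{L^k}\le C\sqrt{kN/D}\qquad\text{for all }|z|<1 .
\end{equation}

\emph{Step 3: smoothing.} Let $\chi(\theta)=\sum_{j=1}^rj\nu_je^{\ii j\theta}$. Comparing
Fourier coefficients, for $0<\tau<1$ and real $\phi$,
\begin{equation}\label{eq:conv}
 \sum_{j=1}^r\nu_j\tau^je^{\ii j\phi}\tr(\vec U_{2N}^j)
 =-2\ii\int_{-\pi}^{\pi}\chi(\phi-\theta)\,\Im\Lambda_{2N}(\tau e^{\ii\theta})\,
 \frac{d\theta}{2\pi}.
\end{equation}
The coefficients $j\nu_j=2j(R-j)/R^2$ are at most $1/2$, so $|\chi|\le R/2$. When they
are extended by zero, their second differences have absolute sum at most $8/R$, so
$|1-e^{\ii\theta}|^2|\chi(\theta)|\le8/R$. Thus
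$|\chi(\theta)|\le C\min\{R,1/(R\theta^2)\}$ on $[-\pi,\pi]$, and $\int|\chi|\le C$.

By Minkowski's inequality and \eqref{eq:imlog}, the left side of \eqref{eq:conv} has
$L^k$ norm at most $C\sqrt{kN/D}$. Let $\tau\to1$, average over $\phi=\pm\phi_a$, and take
real parts. By \eqref{eq:Y} and \eqref{eq:condmean}, this gives
$\|\bar Y_a\|_{L^k}\le C\sqrt{kN/D}$ for each $a$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:core}
There are absolute constants $c_1\in(0,1/4]$ and $C_1\ge2$ with the following property.
Let $s\in[1,2]$ and $\delta\le\delta_0=e^{-30}/8$. Let $k$ be even with
$2\le k\le\min\{s',\max\{2,c_1L\}\}$, and let $D$ be an integer with
$C_1rk\le D\le d/2$. If the $(r,\epsilon,\delta,s)$ problem in dimension $d$ can be solved
with $N\le c_1D$ matvecs, then
\[
 \epsilon\ge\frac{r\sqrt k}{3200\,D^{1/s}} .
\]
For $s=1$, it suffices that \eqref{eq:problem} holds for $p_1,\dots,p_r$.
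\end{lemma}

\begin{proof}
We first choose $h\in\{1,k\}$ such that
\begin{equation}\label{eq:h}
 \delta\le e^{-15h}/8,\qquad\|M_k(\vec Y)\|_{L^h}\ge\sqrt k/160 .
\end{equation}
If $k=2$, take $h=2$. Otherwise $L\ge k/c_1$, so $\log(1/\delta)$ or $\log(4(r+1))$ is at
least $k/(2c_1)$. For small $c_1$, the first case gives $\delta\le e^{-15k}/8$, and we take
$h=k$. The second gives $r\ge400^k$, and we take $h=1$. In each case
Lemma~\ref{lem:prior} gives the second part of \eqref{eq:h}.

Let $\vec U'$ be a conditionally independent copy of $\vec U$ given $\mathcal F$, and let
$\vec A'$ and $\vec Y'$ be built from it. The output $\hat t$ is $\mathcal F$-measurable. It
therefore satisfies \eqref{eq:problem} for $\vec A'$ with probability at least $1-\delta$,
as it does for $\vec A$. Put $\vec\xi=\vec Y-\vec Y'$. By Jensen's inequality, applied to
$\vec Y'$ given $\vec U$ and $\mathcal F$, and by Lemma~\ref{lem:posterior},
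\[
 \|M_k(\vec\xi)\|_{L^h}\ge\|M_k(\vec Y-\bar{\vec Y})\|_{L^h}
 \ge\frac{\sqrt k}{160}-C\sqrt{c_1k}\ge\frac{\sqrt k}{200}
\]
for small $c_1$. Lemma~\ref{lem:prior} gives $\|M_k(\vec\xi)\|_{L^{2h}}\le2\sqrt{2k}$. The
Paley--Zygmund inequality for $M_k(\vec\xi)^h$ now gives
\[
 \PP\big(M_k(\vec\xi)\ge\sqrt k/400\big)\ge\tfrac14(400\sqrt2)^{-2h}\ge e^{-15h}.
\]
By Markov's inequality,
$\PP(M_{2k}(\vec Y)>e^9\sqrt k)\le(2e^{-18})^k\le e^{-15h}/8$, and the same holds for
$\vec Y'$. These two events and the two failure events have total probability at most
$e^{-15h}/2$. So there is an outcome in which $\hat t$ satisfies \eqref{eq:problem} for both
$\vec A$ and $\vec A'$, and
\[
 M_k(\vec\xi)\ge\sqrt k/400,\qquad M_{2k}(\vec Y),\,M_{2k}(\vec Y')\le e^9\sqrt k .
\]

Fix this outcome. Let $J=\{a:|Y_a|+|Y_a'|\le\mu\}$, and let $\vec\xi_J$ be $\vec\xi$ with the
entries outside $J$ set to zero. For $a\notin J$ we have $|\xi_a|\le(|Y_a|+|Y'_a|)^2/\mu$.
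Since $\mu\ge C_1k/2$,
\[
 M_k(\vec\xi-\vec\xi_J)\le\frac{4e^{18}k}{\mu}\le\frac{8e^{18}}{C_1}\le\frac1{800}
\]
for large $C_1$. Thus $M_k(\vec\xi_J)\ge\sqrt k/800$.

Let $p=\sum_{a\in J}x_ap_a$. By \eqref{eq:pa} and convexity,
$|p|^s\le\sum_a|x_a|^sp_a$ on $[-1,1]$. By \eqref{eq:Y} and the definition of $J$, both
$\|p(\vec A)\|_{(s)}$ and $\|p(\vec A')\|_{(s)}$ are then at most $(4\mu)^{1/s}|\vec x|_s$.
The number $\hat t(p)$ is accurate for both matrices, so
\[
 2|\ip{\vec x}{\vec\xi_J}|=|\tr(p(\vec A))-\tr(p(\vec A'))|
 \le2\epsilon(4\mu)^{1/s}|\vec x|_s .
\]
By duality, $|\vec\xi_J|_{s'}\le\epsilon(4\mu)^{1/s}$. For $s=1$ this uses only $p=p_a$.
Finally, $k\le s'$ gives
\[
 \frac{\sqrt k}{800}\le M_{s'}(\vec\xi_J)\le r^{-1/s'}\epsilon\,(4D/r)^{1/s}
 \le\frac{4\epsilon D^{1/s}}{r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bound in
Theorem~\ref{thm:schatten}]
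Let $s\in[1,2]$, $\delta\le1/3$, $\kappa=\min\{s',L\}\ge2$, and $\epsilon\le c/\sqrt\kappa$.
We show that $N\ge cN_*$, where $N_*=\min\{d,(r\sqrt\kappa/\epsilon)^s\}$. This covers both
statements, since $\kappa=L$ when $s=1$.

Run the algorithm a constant number of times and output the median of the values
$\hat t(p)$ for each $p$. If more than half of the runs satisfy \eqref{eq:problem}, so does
the median. We may therefore assume that the failure probability is
$\min\{\delta,\delta_0\}$. This only widens the range of $k$ allowed in
Lemma~\ref{lem:core}.

Let $D=\lfloor c_2N_*\rfloor$ for a small constant $c_2\le1/2$. If $D<2C_1$, then $N_*$ is
bounded by a constant and it suffices to show $N\ge1$. This holds because, for
$\epsilon<1/3$ and $p(x)=1+x$, no value $\hat t(p)$ is accurate for both $\vec A=\vec0$ and
$\vec A=\vec I$.

Now let $D\ge2C_1$, and suppose for contradiction that $N\le c_1D$. Let $k_0$ be the largest
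even integer not exceeding $\max\{2,c_1\kappa\}$, so that $c_1\kappa/2\le k_0\le\kappa$.

If $D\ge C_1rk_0$, apply Lemma~\ref{lem:core} with $k=k_0$. Since
$D^{1/s}\le\sqrt{c_2}\,r\sqrt\kappa/\epsilon$, we get
$\epsilon\ge\epsilon\sqrt{c_1/(2c_2)}/3200$. This is false for small $c_2$.

If $D<C_1rk_0$, we choose a degree $\tilde r\le r$ and an even $k\le k_0$ with
$C_1\tilde rk\le D\le2C_1\tilde rk$. When $D\ge2C_1r$, take $\tilde r=r$ and let $k$ be the
largest even integer not exceeding $D/(C_1r)$. Otherwise take $k=2$ and
$\tilde r=\lfloor D/(2C_1)\rfloor$. The algorithm also solves the problem of degree
$\tilde r$, so Lemma~\ref{lem:core} gives
\[
 \epsilon\ge\frac{\tilde r\sqrt k}{3200D}\ge\frac1{6400\,C_1\sqrt\kappa}.
\]
This is false for small $c$. Hence $N>c_1D\ge c_1c_2N_*/2$.
\end{proof}

\section{Conclusions and future work}

The quadrature rule computed by the Krylov-aware algorithm is accurate for all polynomials
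of a given degree at once. For $\epsilon\le c/\sqrt L$, no matvec algorithm achieves this at
a lower order of cost, except by reading the whole matrix.

Three questions remain. For larger $\epsilon$, our upper bound is $O(rL)$, and we have not
shown that this is optimal. Our constants are large and were not optimized, so the theorems
describe scaling and should not be used to select parameters in practice. Finally, we have
assumed exact arithmetic, and it would be useful to know how much reorthogonalization the
simultaneous guarantee requires.

\end{document}
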